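# Grouped Softmax Gating is More Sample Efficient than Equally Sparse Sigmoid Gating in Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

The sigmoid gate is believed to estimate the experts of a mixture from fewer samples than the softmax gate, and the usual explanation is that softmax makes the experts compete. However, a sigmoid gate may also activate many more experts per input, and a theory that fixes the number of experts cannot tell these two effects apart. We separate them by determining the *capacity* of each gate. This is the number of experts that can be estimated from polynomially many samples when the inputs have fixed dimension $d$ and the router weights have norm at most $R$.

If the experts compete within $K$ softmax groups, the capacity is $\min\{K^{d/(d+1)}R^{d/2},R^d\}$. If a sigmoid gate activates $K$ experts on average, it is $\min\{K^{1/2}R^{d/2},R^d\}$. Both formulas are sharp up to a factor $R^{o(1)}$. Below capacity, there are routers near which least squares recovers every expert, for any analytic expert network. Above capacity, almost no expert can be estimated from $\exp(R^c)$ samples, whatever the router is and even if it is known.

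Hence the sigmoid gate has a larger capacity than the softmax gate only when it activates more experts. At equal sparsity and for $d\ge2$, the comparison is reversed: $k$ competing experts can require $\mathrm{poly}(k)$ samples where every sigmoid router requires $\exp(k^c)$. We also bound the advantage of the sigmoid gate for arbitrary input distributions and router networks.

## 1 Introduction

A mixture of experts (MoE) [3] combines several regression functions, the experts, with input-dependent weights produced by a gate. It is useful at scale because each input needs only a few experts [4]. Recent designs use very many experts [13] and may route in a low-dimensional space [5].

The softmax gate forces the weights to sum to one. This competition has been associated with representation collapse [5], and Csordás et al. [6] found empirically that independent sigmoid weights work better. Nguyen, Ho and Rinaldo [1] turned the comparison into a statistical question. They reported faster expert estimation rates for the sigmoid gate than those obtained for softmax in [2].

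Replacing softmax by sigmoid changes two things at once. It removes competition, and it removes the limit on the number of active experts. This paper measures the statistical effect of each change separately.

**Related works.** The analysis of [1] has been carried over to self-attention [7], normalized sigmoid gates [8] and multinomial logistic experts [9]. These works fix the true model and let the sample size grow, so their constants depend on the number of experts in an unspecified way. Guarantees that are uniform in the true parameters are posed as an open direction in [1]. Ghosh et al. [10] do track the number of experts, and show that sparsity does not change the worst-case rate of *prediction*. We find that expert estimation behaves very differently.

The closest mathematical result is due to Sui et al. [11]. They show that a single softmax head has rank $O((1+R/\varepsilon^2)^{d/2})$ at accuracy $\varepsilon$, and that a lattice of keys attains the exponent $d/2$. Summing their bound over $K$ heads gives a bound linear in $K$. We obtain the sharp dependence $K^{d/(d+1)}$, together with the polylogarithmic dependence on $1/\varepsilon$ that a superpolynomial sample lower bound requires. Routing in parallel groups appears in practice as expert prototyping [12].

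**Problem setup.** We observe $n$ independent pairs
$$Y_j=f(X_j)+\epsilon_j,\qquad f(x)=\sum_{i=1}^k g_i(x)h_i(x),\qquad h_i=h(\cdot,\eta_i),\tag{1}$$
where $X_j\sim\mu$ and the noise $\epsilon_j\sim\mathcal N(0,\nu)$ is independent of $X_j$. A *router* consists of a partition of $[k]$ into groups and of logits $z_i(x)=\beta_i^\top x+\gamma_i$. Here $\|\beta_i\|\le R$ with $R\ge1$, and the $\gamma_i$ are arbitrary. The gates are
$$g_i(x)=\frac{e^{z_i(x)}}{1+\sum_{j\text{ in the group of }i}e^{z_j(x)}}.\tag{2}$$
With one group, this is a softmax gate with a reference expert whose logit and output are zero. With $k$ singleton groups, it is the sigmoid gate $g_i=\sigma(z_i)$. For $K\ge1$ we compare two families of routers, each with an unrestricted number of experts:

- $\mathcal S_{\rm soft}(K,R)$: routers with at most $K$ groups;
- $\mathcal S_{\rm sig}(K,R)$: sigmoid routers with $\mathbb E\sum_i g_i(X)\le K$.

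In the first family the total weight is at most $K$ at every input, while in the second this is required only on average. A sigmoid router for which, on average, at most $K$ weights exceed $1/k$ belongs to $\mathcal S_{\rm sig}(K+1,R)$.

We say that a family has *capacity* $N$ if the following holds for every $\delta>0$ and all large $R$. Some router in it with at least $R^{-\delta}N$ experts allows all experts to be estimated from $\mathrm{poly}(R)$ samples, and no router in it with at least $R^{\delta}N$ experts does. We will show that the two capacities are
$$N_{\rm soft}=\min\{K^{d/(d+1)}R^{d/2},R^d\},\qquad N_{\rm sig}=\min\{K^{1/2}R^{d/2},R^d\}.\tag{3}$$

**Least squares estimation.** Given a nominal router $\theta^0$ and $\lambda\le R$, let $\Theta(\theta^0,\lambda)$ be the set of routers with the same groups that satisfy $\|\beta_i-\beta_i^0\|\le\lambda$ and $|\gamma_i-\gamma_i^0|\le\lambda$ for all $i$. The least squares estimator minimizes $\sum_j(Y_j-f(X_j))^2$ over this set and over all expert parameters. We write $\widehat f$ for its regression function and $\widehat h_i$ for its experts. Our lower bounds apply to all estimators.

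**Technical challenges.** One group can carry about $R^{d/2}$ experts, so the lower bound must show that different groups are forced to be redundant. We prove that, outside a small set, the gates of a group lie close to one function space shared by all groups. The exceptional set has to be covered by ellipsoids adapted to the router. The upper bound has the opposite difficulty, since experts are observed only in superposition and must be separated from one another.

**Contributions.** Our results are summarized in Table 1.

**(C.1) Impossibility above capacity.** For every router in either family, the number of experts on which an estimator can beat random guessing by a constant margin is at most the capacity times $\mathrm{polylog}(nkR)$ (Theorem 2).

**(C.2) Recovery below capacity.** We construct sparse routers that attain (3) up to $R^{o(1)}$, simultaneously for all analytic expert families (Theorem 3). This yields the reversal at equal sparsity (Corollary 1).

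**(C.3) A dimension-free comparison.** For input-independent experts, any input distribution and any router network, a sigmoid gate with total weight at most $K$ gains at most a factor of order $K$, up to a logarithm, in the number of estimable experts (Theorem 4).

**Table 1.** Capacities, up to factors $R^{o(1)}$.

| Gate | $K=1$ | General $K$, until saturation | Smallest $K$ with capacity $R^d$ |
|---|---|---|---|
| Softmax, $K$ groups | $R^{d/2}$ | $K^{d/(d+1)}R^{d/2}$ | $R^{(d+1)/2}$ |
| Sigmoid, $K$ active experts | $R^{d/2}$ | $K^{1/2}R^{d/2}$ | $R^d$ |

**Outline.** Section 2 gives the assumptions, Section 3 states the results and Section 4 discusses them. The proofs are in Appendix A.

**Notation.** We write $[k]=\{1,\dots,k\}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_\infty$ is the supremum norm on the input space. For a set, $|\cdot|$ is its cardinality or Lebesgue measure. Positive constants $c,C$ may depend on $d,\mu,\nu$ and the expert family, but never on $k,K,R$ or $n$.

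## 2 Preliminaries

Except in Section 3.3, we make two assumptions.

**(A.1) Inputs.** The law $\mu$ has a density on $\mathcal X=[-1,1]^d$ that is bounded above and below by positive constants.

**(A.2) Experts.** The parameters $\eta_i$ lie in a compact box $\Omega$, and $h$ is real analytic on a neighborhood of $\mathcal X\times\Omega$. The family contains at least two different functions.

This covers input-independent and polynomial experts, as well as GELU, SiLU and tanh networks of any fixed architecture. We measure errors on the functions $h_i$, so no identifiability of $\eta_i$ is needed. Analyticity is used only for the upper bounds.

The regression function itself can always be estimated from polynomially many samples. The following standard bound is crude but sufficient.

**Proposition 1.** *If the true router belongs to $\Theta(\theta^0,\lambda)$, then with probability at least $1-1/n$,*
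$$\|\widehat f-f\|_{L^2(\mu)}^2\le Ck^3\sqrt{\log(3nkR)/n}.$$

The proof is in Appendix A.1. It remains to decide when $f$ determines the experts in a stable way.

## 3 Sample Complexity of Expert Estimation

### 3.1 Above the Capacity

The obstruction to expert estimation is approximate linear dependence among the gates.

**Definition 1 (Effective dimension).** For functions $(g_i)_{i\in I}$ on $\mathcal X$, let $\dim_L(g_i)_{i\in I}$ be the least dimension of a linear space of functions that contains an element within $e^{-L}$ of each $g_i$ in the supremum norm.

**Theorem 1.** *Let $L\ge\log(3kR)$.*

*(a) Every router satisfies $\dim_L(g_i)_{i\in[k]}\le CL^dR^d$.*

*(b) Every router with at most $K$ groups satisfies $\dim_L(g_i)_{i\in[k]}\le CL^{2d}K^{d/(d+1)}R^{d/2}$.*

*(c) If the gates $(g_i)_{i\in I}$ of a sigmoid router satisfy $\mathbb Eg_i(X)\le\rho\le1/3$, then $\dim_L(g_i)_{i\in I}\le CL^{2d+1}(\rho R^d+R^{d/2})$.*

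The proof is in Appendices A.2 and A.3. The exponent in (b) comes from a balance. The parts of the gates with frequency below $W$ lie in a common space of dimension about $W^d$. Convexity of the log-normalizer limits what a group can add at higher frequencies to about $R^{(d+1)/2}/W$ dimensions. The best choice in $W^d+KR^{(d+1)/2}/W$ is of order $K^{1/(d+1)}R^{1/2}$.

We now hide one bit in each expert and reveal everything else.

**Theorem 2.** *Take any router in $\mathcal S_{\rm soft}(K,R)$ or $\mathcal S_{\rm sig}(K,R)$, and let $N$ be the corresponding quantity in (3). Let $h_i=\bar h_i+s_i\Delta$, where $\|\Delta\|_\infty\le M$ and $s$ is uniform on $\{-1,1\}^k$. Every estimator $\widehat s\in\{-1,1\}^k$, even one that knows the router, the $\bar h_i$ and $\Delta$, satisfies*
$$\sum_{i=1}^k\big(\mathbb E[s_i\widehat s_i]\big)^2\le C_M\,N\log^{2d+2}(3nkR).\tag{4}$$
*In particular, fix $\delta>0$. If $k\ge R^\delta N$ and $n\le\exp(R^{\delta/(2d+3)})$, then the expected fraction of wrong signs tends to $1/2$ as $R\to\infty$, uniformly over routers and estimators.*

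The proof is in Appendix A.4. We make two remarks.

**(i)** Take two different experts $h^+,h^-$, and put $\bar h_i=(h^++h^-)/2$ and $\Delta=(h^+-h^-)/2$. Rounding any estimate of $h_i$ to the nearer of $h^\pm$ gives a sign. So above capacity, the minimax value of $\mathbb E\,k^{-1}\sum_i\|\widehat h_i-h_i\|_\infty$ is at least $(1/2-o(1))\|\Delta\|_\infty$. This applies to ReLU experts as well.

**(ii)** The difficulty does not come from experts that coincide. If the experts have an output bias, we may take $\Delta$ constant and choose the $\bar h_i$ as different as the family allows.

### 3.2 Below the Capacity

We read the experts off the jumps of $f$ across gate boundaries. The next condition asks that each expert have a thin plate on which only its own boundary is visible.

**Definition 2 (Resolved routers).** Let $\lambda\ge1$, $1/R\le w\le b/3$ and $b\le1/\lambda$. A set $\Theta$ of routers with $k$ experts is *$(\lambda,w,b)$-resolved* if each $i\in[k]$ has a parent $\pi(i)\in\{0,\dots,i-1\}$, a point $x_i$ and a unit vector $u_i$ with the following properties. The plate
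$$\Pi_i=\{x_i+tu_i+y:\ |t|\le3w,\ y\perp u_i,\ \|y\|\le2b\}$$
lies in $\mathcal X$. On $\Pi_i$, for every router in $\Theta$ and up to a uniform error $e^{-\lambda}$:

**(R.1)** $(g_i,g_{\pi(i)})=(1,0)$ where $t\ge w/2$, and $(g_i,g_{\pi(i)})=(0,1)$ where $t\le-w/2$. The second coordinate is dropped if $\pi(i)=0$.

**(R.2)** Every other gate equals a constant, or equals a smooth function $\tilde g$ for which some unit vector $v$ satisfies $|u_i^\top v|\ge\lambda w/b$ and $|\partial_v^j\tilde g|\le2\,j!\,(4\lambda)^j$ for all $j\ge0$.

**Proposition 2.** *There is $\alpha>0$, depending only on the expert family, with the following property. Let $f,f'$ have routers in a $(\lambda,w,b)$-resolved set and experts $h_i,h_i'$. Then for every integer $p\ge1$,*
$$\max_i\|h_i-h_i'\|_\infty\le C_p\,kR\,\big(R^d\|f-f'\|_{L^2(\mu)}+k\lambda^{-p}\big)^\alpha.$$

The proof is in Appendix A.5. Both families contain resolved sets of nearly the size allowed by Theorem 2.

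**Theorem 3.** *Fix $\delta\in(0,1]$ and $A>0$, and put $\lambda=R^{\delta/(10d+10)}$. There are $R_0$ and $B$ such that the following holds for all $R\ge R_0$, all $K\ge1$ and each of the two families, with $N$ as in (3).*

*There is a router $\theta^0$ with $R^{-\delta}N\le k\le R^d$ experts such that $\Theta=\Theta(\theta^0,\lambda)$ is contained in the family. For every true router in $\Theta$, all true experts and all $n\ge R^B$, the least squares estimator satisfies*
$$\max_i\|\widehat h_i-h_i\|_\infty\le R^{-A}$$
*with probability at least $1-1/n$. For every router in $\Theta$, the expected number of weights exceeding $e^{-\lambda}$ is at most $2^dK$.*

The proof is in Appendix A.6. Theorems 2 and 3 together establish (3), and they give the following comparison.

**Corollary 1.** *Let $d\ge2$ and $K=R^\kappa$ with fixed $0<\kappa<d$. There are $c,C>0$, depending also on $\kappa$, such that for every large $R$ some $k\ge R^{d/2}$ has the following properties.*

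*(a) For some router in $\mathcal S_{\rm soft}(K,R)$ with $k$ experts, $k^C$ samples suffice to estimate all experts to accuracy $1/k$ with high probability.*

*(b) For every router in $\mathcal S_{\rm sig}(2^dK+1,R)$ with $k$ experts, the minimax error with $\exp(k^c)$ samples is at least $c$.*

Indeed, the ratio of the two capacities is at least $R^{2\delta}$ for some $\delta\in(0,1]$ and all large $R$. Apply Theorem 3 with $A=d$, and then Theorem 2 with Remark (i).

### 3.3 Arbitrary Inputs and Routers

Now let $\mu$ be any probability measure and let the $z_i$ be any measurable functions. With a known router and input-independent experts, (1) is a linear regression. Up to factors polynomial in $k$, its sample complexity at fixed accuracy is $\varsigma^{-2}$, where
$$\varsigma\big((g_i)_{i\in I}\big)=\min_{\|a\|=1}\Big\|\sum_{i\in I}a_ig_i\Big\|_{L^2(\mu)}.$$

**Theorem 4.** *Suppose that $\sum_{i\le k}\sigma(z_i)\le K$ almost surely, where $K\ge1$, and that $\varsigma((\sigma(z_i))_{i\le k})\ge\varepsilon>0$. Put $L=\lceil\log(8k/\varepsilon)\rceil$. Then there are $t\in[L]$ and $I\subset[k]$ with $|I|\ge k/(144K+2L)$ such that the ordinary softmax gates $g_i=e^{tz_i}/\sum_{j\in I}e^{tz_j}$ satisfy*
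$$\varsigma\big((g_i)_{i\in I}\big)\ge\frac{\varepsilon}{3Lk^2}.$$

The proof is in Appendix A.7.

**Example.** The loss of a factor $K$ is necessary in this generality. Let $(a,x)$ be uniform on $[k/K]\times[K]$, and let $z_{(a',i)}=M(x\mathbf 1\{a=a'\}-i+1/2)$. As $M\to\infty$, the sigmoid gates tend to $\mathbf 1\{a=a',\,x\ge i\}$. These have total weight at most $K$ and $\varsigma\ge1/(2\sqrt k)$. Two softmax gates with the same $a'$ are proportional, so $\varsigma>0$ forces $|I|\le k/K$.

## 4 Discussion

We have determined how many experts can be estimated with each amount of competition, and with each level of sparsity of the sigmoid gate.

**Practical implications.** Within our model, three conclusions follow.

**(I.1) The larger capacity of the sigmoid gate comes from density.** With a bounded number of active experts, it has the same capacity as softmax. Activating $K$ experts multiplies this capacity by $\sqrt K$.

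**(I.2) A large amount of competition is free.** The maximal capacity $R^d$ is reached with $R^{(d+1)/2}$ groups of about $R^{(d-1)/2}$ competing experts each.

**(I.3) Competition is the better way to impose sparsity.** For $d\ge2$ and the same number of active experts, parallel softmax groups support polynomially more estimable experts than sigmoid gates made sparse through their biases.

**Limitations and future directions.**

1. The sharp laws concern fixed $d$, and they constrain a model only once it has about $R^{d/2}$ experts. They are therefore most relevant to low-dimensional routing. We locate the boundary of polynomial sample complexity, but not the exact sample complexity on either side of it.
2. The lower bounds hold for every router. The upper bounds use designed routers whose coefficients are known to within $\lambda$, and they require analytic experts.
3. Hard Top-$K$, hierarchical and normalized sigmoid gates are not of the form (2). We do not claim that grouped softmax is optimal among all gates.

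## A Proof of Main Results

### A.1 Proof of Proposition 1

Put $L=\log(3nkR)$. The candidate regression functions are bounded by $Ck$. Changing every logit by at most $\varepsilon$ changes each gate by at most $2\varepsilon$, and $h$ is Lipschitz in $\eta$. The candidates therefore have a $1/n$-net in the supremum norm whose cardinality has logarithm at most $CkL$.

For the difference $F$ between a candidate and $f$, define
$$Z(F)=\|F\|^2_{L^2(\mu)}-\frac1n\sum_jF(X_j)^2+\frac2n\sum_j\epsilon_jF(X_j).$$
The definition of least squares gives $\|\widehat f-f\|^2_{L^2(\mu)}\le Z(\widehat f-f)$. By Hoeffding's inequality, the Gaussian tail bound and a union bound, with probability at least $1-1/n$ we have $Z\le Ck^2\sqrt{kL/n}$ on the net and $\max_j|\epsilon_j|\le C\sqrt L$. Passing from the net to all candidates adds at most $C(k+\sqrt L)/n$. ∎

### A.2 A Covering Lemma

Let $\mathcal C\subset\mathbb R^d$ be a convex body and let $V$ be continuous and convex on $\mathcal C$. For $t\in\mathbb R^d$ and $y\in\mathcal C$, put
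$$D_t(y)=\max_{y'\in\mathcal C}\big(t^\top y'-V(y')\big)-\big(t^\top y-V(y)\big)\ge0.$$
Let $P_t$ be the law on $\mathcal C$ with density proportional to $e^{-D_t}$. Write $m_t$ for its mean and $\Sigma_t$ for its covariance.

The next lemma is an analytic form of cap covering [16, 17]. Part (c) is the self-concordance used by Bubeck and Eldan [15], and the change of variables in part (d) is taken from Klartag [14].

**Lemma 1.** *There are constants $C_0$ and $0<r_0\le1/(2C_0)$ for which the following hold, where $E_t=\{t':\|\Sigma_t^{1/2}(t'-t)\|\le r_0\}$. All constants depend only on $d$.*

*(a) $\|\Sigma_t^{-1/2}(y-m_t)\|\le C_0(1+D_t(y))$ for all $y\in\mathcal C$.*

*(b) $\sqrt{\det\Sigma_t}\le C|\{D_t\le1\}|$ and $\mathrm{Var}_{P_t}(D_t)\le C$. If $\{D_t\le1\}$ contains a ball of radius $r$, then $\Sigma_t\succeq cr^2\,\mathrm{Id}$.*

*(c) If $t'\in E_t$, then $\frac14\Sigma_t\preceq\Sigma_{t'}\preceq4\Sigma_t$ and $\|\Sigma_t^{-1/2}(m_{t'}-m_t)\|\le1$.*

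*(d) Suppose that a bounded measurable set $U^+$ contains $E_t$ for every $t\in U$. Then $U$ can be covered by ellipsoids $E_t$ with $t\in U$, whose number is at most*
$$C\int_{U^+}\sqrt{\det\Sigma_t}\,dt\le C\sqrt{|U^+|\,|\mathcal C|}.$$

*Proof.* Let $q$ be the density of $\tilde y=\Sigma_t^{-1/2}(y-m_t)$ under $P_t$. We use the following standard fact [18]: every upper semicontinuous log-concave density on $\mathbb R^d$ with mean zero and identity covariance satisfies
$$q(\tilde y)\le Ce^{-c\|\tilde y\|},\tag{5}$$
with constants depending only on $d$.

(a) Chebyshev's inequality gives $\max q\ge c$. Since $q(\tilde y)=e^{-D_t(y)}\max q$, the claim follows from (5).

(b) The function $D_t$ is convex with minimum zero, so $|\{D_t\le s\}|\le s^d|\{D_t\le1\}|$ for $s\ge1$. Hence
$$\int(1+D_t^2)e^{-D_t}\le C|\{D_t\le1\}|\le C'\int e^{-D_t}.$$
This bounds the variance. It also bounds the determinant, because $\sqrt{\det\Sigma_t}=\max q\cdot\int e^{-D_t}$. For the last claim, apply (a) to pairs of opposite points of the ball.

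(c) Under $P_{t'}$, the density of $\tilde y$ is proportional to $e^{\xi^\top\tilde y}q(\tilde y)$, where $\xi=\Sigma_t^{1/2}(t'-t)$. By (5), for small $\|\xi\|$ the moments of order at most two of this function differ from those of $q$ by at most $C\|\xi\|$. It suffices to take $r_0$ small.

(d) Let $E_t'$ be $E_t$ shrunk by a factor of ten about its center. By (c), the integral of $\sqrt{\det\Sigma}$ over $E'_t$ is at least $c$. A maximal disjoint subfamily of $(E'_t)_{t\in U}$ therefore has at most $C\int_{U^+}\sqrt{\det\Sigma}$ members.

For any $t'\in U$, the set $E'_{t'}$ meets some member $E'_t$. Applying (c) twice gives $\Sigma_t\preceq16\Sigma_{t'}$. Thus $\|\Sigma_t^{1/2}(t'-t)\|\le4r_0/10+r_0/10$, and $t'\in E_t$.

Finally, $t\mapsto m_t$ is the gradient of the strictly convex log-partition function. It is injective, takes values in $\mathcal C$ and has Jacobian matrix $\Sigma_t$. So $\int\det\Sigma_t\,dt\le|\mathcal C|$, and the Cauchy–Schwarz inequality completes the proof. ∎

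### A.3 Proof of Theorem 1

Put $p=\lceil2L\rceil+3$, so that $5\cdot2^{-p}\le e^{-L}$. We use the following consequence of Cauchy's estimates on complex lines. If a function is holomorphic and bounded by $2$ on a complex ball of radius $2r$, then its Taylor polynomial of degree $p$ has error at most $2\cdot2^{-p}$ on the concentric ball of radius $r$.

We add to each group the reference index $0$, with $z_0=0$ and $\beta_0=0$. The weights $g_j(x)$ of a group then sum to one.

**Part (a).** For real $x$ and $v\in\mathbb C^d$,
$$g_i(x+v)=\frac{g_i(x)e^{\beta_i^\top v}}{\sum_jg_j(x)e^{\beta_j^\top v}},$$
where $j$ runs over the group of $i$. Since $e^{1/4}-1<0.3$,
$$|g_i(x+v)|\le2\qquad\text{whenever }\max_j|\beta_j^\top v|\le1/4.\tag{6}$$
So every gate is within $e^{-L}$ of a piecewise polynomial of degree $p$ on a grid with cells of diameter $1/(8R)$. These piecewise polynomials form a space of dimension at most $CL^dR^d$.

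**Part (b).** Put $W=K^{1/(d+1)}R^{1/2}$, and fix one group.

*Step 1 – An auxiliary exponential family.* Let $\Phi=\log\sum_je^{z_j}$. We apply Lemma 1 with
$$\mathcal C=\{\|y\|\le R\},\qquad V(y)=\max_{x\in\mathcal X}\big(x^\top y-\Phi(x)\big).$$
For $x\in\mathcal X$ we have $x^\top y-V(y)\le\Phi(x)$. By convexity of $\Phi$, equality holds at $y=\nabla\Phi(x)\in\mathcal C$. Thus $D_x(y)=\Phi(x)+V(y)-x^\top y$ and $D_x(\nabla\Phi(x))=0$.

Since $z_j\le\Phi$, we have $V(\beta_j)\le-\gamma_j$, and hence $D_x(\beta_j)\le-\log g_j(x)$. For $v\in\mathbb C^d$ put $\kappa=C_0\|\Sigma_x^{1/2}v\|$. Lemma 1(a) gives
$$\exp|v^\top(\beta_j-m_x)|\le\big(e/g_j(x)\big)^\kappa.\tag{7}$$
We will use this in the identity
$$g_i(x+v)=\frac{g_i(x)e^{v^\top(\beta_i-m_x)}}{S_x(v)},\qquad S_x(v)=\sum_jg_j(x)e^{v^\top(\beta_j-m_x)}.\tag{8}$$

*Step 2 – Approximation on one ellipsoid.* Let $x\in\mathcal X$ and $x+v\in E_x$, so that $\kappa\le1/2$. Jensen's inequality and Lemma 1(a) give
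$$S_x(v)\ge e^{v^\top(\nabla\Phi(x)-m_x)}\ge e^{-1/2}.$$
The Taylor polynomial of $e^s$ of degree $p$ has error at most $2^{-p}e^{2|s|}$. By (7), using it in the numerator of (8) causes an error of at most $e^{3/2}2^{-p}\le e^{-L}$. So on $E_x$, all gates of the group are within $e^{-L}$ of the space $\{P/S_x:\deg P\le p\}$, which has dimension at most $CL^d$.

*Step 3 – A space shared by all groups.* Call $x\in\mathcal X$ *smooth* for the group if $\|\Sigma_x\|\le W^2$. At such a point, every complex $v$ with $\|v\|\le1/(8C_0WL)$ has $\kappa\le1/(8L)$. By (7) and concavity,
$$|S_x(v)-1|\le e^\kappa\sum_jg_j(x)^{1-\kappa}-1\le\big(e(k+1)\big)^\kappa-1\le e^{1/4}-1.$$
The numerator of (8) has modulus at most $e^{1/8}$. Hence $g_i$ is holomorphic and bounded by $2$ on this complex ball.

Partition $\mathcal X$ into at most $C(WL)^d$ cells of diameter at most $1/(16C_0WL)$, using the same partition for all groups. On each cell that contains a smooth point, the gates of the group are within $e^{-L}$ of polynomials of degree $p$.

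*Step 4 – Covering the remaining points.* Let $U\subset\mathcal X$ be the set of points that are not smooth. For $x\in\mathcal X$, the function $D_x$ is $2\sqrt d$-Lipschitz. Since $R\ge1$, the set $\{D_x\le1\}$ contains a ball of radius $c$. By Lemma 1(b), all the ellipsoids $E_x$ with $x\in\mathcal X$ lie in a cube $Q$ that depends only on $d$.

By Lemma 1(c), we may take $U^+=\{t\in Q:\operatorname{tr}\Sigma_t\ge W^2/4\}$. Since $\|m_t\|\le R$, the divergence theorem gives
$$\int_Q\operatorname{tr}\Sigma_t\,dt=\int_Q\operatorname{div}m_t\,dt\le CR.$$
Thus $|U^+|\le CR/W^2$. By Lemma 1(d), at most $CR^{(d+1)/2}/W$ ellipsoids cover $U$.

*Step 5 – Counting dimensions.* Start with all piecewise polynomials of degree $p$ on the common partition. For each group, the cells with no smooth point lie in $U$. Split their union into disjoint pieces, one inside each covering ellipsoid. Add the space from Step 2 for each piece, multiplied by the indicator of that piece.

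The resulting space approximates every gate to within $e^{-L}$. Its dimension is at most
$$CL^d\big((WL)^d+KR^{(d+1)/2}/W\big)\le CL^{2d}K^{d/(d+1)}R^{d/2}.$$

**Part (c).** We now apply Lemma 1 with $\mathcal C=\mathcal X$ and $V=0$.

*Step 1 – Dyadic classes.* Let $a_i=\max_{\mathcal X}z_i$. Since $\mathbb Eg_i<1/2$, the logit $z_i$ is negative somewhere, so $a_i\le CR$. Put $i$ in class $T=1$ if $a_i\le2$, and in class $T\in\{2,4,8,\dots\}$ if $T<a_i\le2T$. There are at most $CL$ nonempty classes, all with $T\le CR$.

Fix a class and put $t_i=\beta_i/T$. Then $D_{t_i}=(a_i-z_i)/T$.

*Step 2 – Gates in one ellipsoid.* Consider the indices with $t_i\in E_t$. If $z_i(x)\ge-L$, then $D_{t_i}(x)\le2+L$. By Lemma 1(a) and (c), the point $\tilde x=\Sigma_t^{-1/2}(x-m_t)$ then lies in a ball of radius $CL$ that does not depend on $i$. Outside this ball, $g_i\le e^{-L}$.

As a function of $\tilde x$, the logit $z_i$ has gradient of norm
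$$T\|\Sigma_t^{1/2}t_i\|\le2T\sqrt{\mathrm{Var}_{P_{t_i}}(D_{t_i})}\le CT.$$
Apply the argument of part (a) on the ball, with cells of diameter $c/T$, and approximate by zero outside it. This shows that these gates have effective dimension at most $CL^{2d}T^d$.

*Step 3 – Counting ellipsoids.* Shrinking $\mathcal X$ towards a maximizer of $z_i$ shows that $\{D_{t_i}\le1\}$ contains a ball of radius $c/(1+\|t_i\|)$. By Lemma 1(b), the set $U^+=\bigcup_iE_{t_i}$ lies in a ball of radius $CR/T$.

For $T=1$, Lemma 1(d) covers the points $t_i$ with at most $CR^{d/2}$ ellipsoids.

For $T\ge2$ we have $\{D_{t_i}\le1\}\subset\{z_i\ge0\}$. This set has $\mu$-measure at most $2\rho$, and hence Lebesgue measure at most $C\rho$. By Lemma 1(b) and (c), $\sqrt{\det\Sigma_t}\le C\rho$ on $U^+$. So $C\rho(R/T)^d$ ellipsoids suffice.

Multiplying by the bound of Step 2 and summing over the classes proves (c). ∎

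### A.4 Proof of Theorem 2

Put $L=\log(3nkR)$. Let $I\subset[k]$ and $r=\dim_L(g_i)_{i\in I}$. Condition on the inputs and on $(s_i)_{i\notin I}$. After subtracting known terms, the observation is $Gs_I+\epsilon$, where $G_{ji}=\Delta(X_j)g_i(X_j)$.

We have $\|G\|\le M\sqrt{nk}$. Moreover, $G$ is within Frobenius distance $M\sqrt{nk}\,e^{-L}\le M$ of a matrix of rank at most $r$. So the squares of its singular values after the first $r$ sum to at most $M^2$. Since the Gaussian law maximizes entropy for a given covariance, the mutual information between $s_I$ and the observation is at most
$$\frac12\log\det\big(\mathrm{Id}+GG^\top/\nu\big)\le\frac r2\log\big(1+M^2nk/\nu\big)+\frac{M^2}{2\nu}\le C_M(r+1)L.$$

The signs are independent of one another and of the inputs. The same bound therefore holds for the sum over $i\in I$ of the mutual informations between $s_i$ and $\widehat s_i$. By Pinsker's inequality, the $i$-th term is at least $(\mathbb E[s_i\widehat s_i])^2/2$. Hence
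$$\sum_{i=1}^k(\mathbb E[s_i\widehat s_i])^2\le k-|I|+C_M(r+1)L.$$

For $\mathcal S_{\rm soft}$, take $I=[k]$ and use Theorem 1(a) and (b). For $\mathcal S_{\rm sig}$ with $K\ge R^d$, take $I=[k]$ and use Theorem 1(a). For $\mathcal S_{\rm sig}$ with $K<R^d$, take
$$\rho=\tfrac13\sqrt{K/R^d},\qquad I=\{i:\mathbb Eg_i(X)\le\rho\}.$$
Then $k-|I|\le K/\rho=3N$, and Theorem 1(c) gives $r\le CL^{2d+1}N$. This proves (4).

By the Cauchy–Schwarz inequality, the expected fraction of wrong signs differs from $1/2$ by at most $(C_MNL^{2d+2}/k)^{1/2}$. Put $u=k/N\ge R^\delta$. Since $N\le R^d$, the assumption on $n$ gives $L\le u^{1/(2d+3)}+C_\delta\log(2u)$. Thus $L^{2d+2}/u\to0$. ∎

### A.5 Proof of Proposition 2

We test $f$ against thin directional wavelets, similar to ridgelets [19]. Constants in this proof may depend on $p$.

**Step 1 – Test functions.** Choose a smooth function $\chi$ supported in $(1,2)$ and a smooth function $\varphi$ supported in the unit ball of $\mathbb R^{d-1}$. We require each to have integral one and vanishing moments of orders $1,\dots,p$. When $d=1$, the factor $\varphi$ is omitted.

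Fix $i$ and a point $x_0$ with $\|x_0-x_i\|\le w/2$. In the coordinates $x=x_0+tu_i+y$ with $y\perp u_i$, put
$$\psi^\pm(x)=w^{-1}b^{1-d}\chi(\pm t/w)\varphi(y/b),\qquad\psi=\psi^+-\psi^-.$$
The functions $\psi^\pm$ are supported in the two parts of $\Pi_i$ described in (R.1). Their $L^1$ norms are bounded by $C$ and their supremum norms by $CR^d$. Taylor's theorem gives, for every expert $h_j$,
$$\int h_j\psi^\pm\,dx=h_j(x_0)+O(b^{p+1})=h_j(x_0)+O(\lambda^{-p}).\tag{9}$$

**Step 2 – Isolating one jump.** The function $\chi(t)-\chi(-t)$ has vanishing moments of orders $0,\dots,p$. It therefore equals $\Xi^{(p+1)}(t)$ for a smooth $\Xi$ supported in $[-2,2]$. Let $\tilde g$ and $v$ be as in (R.2). Integrating by parts $p+1$ times in the direction $v$ gives
$$\int\tilde gh_j\psi\,dx=\Big(\frac{-w}{u_i^\top v}\Big)^{p+1}w^{-1}b^{1-d}\int\Xi(t/w)\,\partial_v^{p+1}\big[\varphi(y/b)\,\tilde g\,h_j\big]\,dx.$$
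The integrand is supported in $\Pi_i$. The derivative is $O(b^{-p-1})$ because $\lambda\le1/b$, and $w/|u_i^\top v|\le b/\lambda$. So this integral is $O(\lambda^{-p})$.

By (9), a constant gate also contributes $O(\lambda^{-p})$, as does each of the errors $e^{-\lambda}$ in Definition 2. With the convention $h_0=0$, (R.1) and (9) now give
$$\int f\psi\,dx=h_i(x_0)-h_{\pi(i)}(x_0)+O(k\lambda^{-p}).$$
The same test function works for $f'$. Put $e_i=h_i-h_i'$ and $e_0=0$. By (A.1),
$$\sup_{\|x_0-x_i\|\le w/2}|e_i(x_0)-e_{\pi(i)}(x_0)|\le C\big(R^d\|f-f'\|_{L^2(\mu)}+k\lambda^{-p}\big).\tag{10}$$

**Step 3 – From a small ball to the whole cube.** We use the Łojasiewicz inequality [20, Theorem 6.4]. It states that if $F_1,F_2$ are continuous subanalytic functions on a compact set, and $F_1$ vanishes wherever $F_2$ does, then $|F_1|\le C|F_2|^\alpha$ for some $C,\alpha>0$.

For $\eta\in\Omega^4$ let $H_\eta=h(\cdot,\eta_1)-h(\cdot,\eta_2)-h(\cdot,\eta_3)+h(\cdot,\eta_4)$. Consider the compact set of triples $(\eta,x,r)$ with $r\ge0$ such that the closed ball $B(x,r)$ lies in $\mathcal X$. On it, define
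$$F_1=r\|H_\eta\|_\infty,\qquad F_2=\max_{B(x,r)}|H_\eta|.$$
Both are continuous and subanalytic, being built from maxima of analytic functions over compact semialgebraic sets. If $F_2=0$, then either $r=0$ or, by the identity theorem, $H_\eta\equiv0$. In both cases $F_1=0$, so the inequality applies.

Take $H_\eta=e_i-e_{\pi(i)}$ and $r=w/2\ge1/(2R)$. By (10),
$$\|e_i-e_{\pi(i)}\|_\infty\le CR\big(R^d\|f-f'\|_{L^2(\mu)}+k\lambda^{-p}\big)^\alpha.$$
Summing along the path $i,\pi(i),\pi(\pi(i)),\dots,0$, which has at most $k$ steps, finishes the proof. ∎

### A.6 Proof of Theorem 3

Throughout, $R$ is large. Note that $\lambda^{10}\le\sqrt R$.

It suffices to construct a resolved set $\Theta$ in each family with the stated size and sparsity. Indeed, $k\le R^d$ and $\lambda$ is a fixed power of $R$. Taking $p$ and $B$ large in Propositions 1 and 2 then makes the error at most $R^{-A}$.

**Step 1 – Two observations.** Call a nominal logit *dominated* at $x$ if it lies at least $\lambda^2/(16\sqrt d)$ below another nominal logit of its group. The reference logit is included here. Within $\Theta$, each logit differs from its nominal value by at most $C\lambda$ on $\mathcal X$. Since $k\le R^d$, the dominated logits of a group have total weight at most $e^{-\lambda}$ for every router in $\Theta$. Deleting any set of them changes each gate by at most $e^{-\lambda}$.

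Second, let $a\ne\tilde a$ be vectors with first coordinate one. The sine of the angle between them is at least $\|a-\tilde a\|/(\|a\|\|\tilde a\|)$. So there is a unit vector $v$ with
$$v\perp\tilde a,\qquad\frac{|a^\top v|}{\|a\|}\ge\frac{\|a-\tilde a\|}{\|a\|\|\tilde a\|}.\tag{11}$$
Suppose that the nominal slopes remaining in a group are all multiples of $\tilde a$. Then $|\beta_j^\top v|\le\lambda$ for these indices throughout $\Theta$. By (6) and Cauchy's estimates, the resulting gates satisfy the derivative bounds in (R.2).

**Step 2 – The sigmoid family.** We may assume $K\le R^d$. Put
$$\ell=K^{1/(2d)}R^{-1/2}\le1,\qquad m=\lfloor R\ell/\lambda^5\rfloor,\qquad w=\lambda^2/R,\qquad b=\ell/\lambda.$$
Since $R\ell\ge\sqrt R$, these values are admissible in Definition 2, and $\lambda w/b\le1/(\lambda m)$.

The experts are indexed by $a\in\{1\}\times\{1+1/m,1+2/m,\dots,2\}^{d-1}$ and $o\in[m]$. With $\mathbf 1=(1,\dots,1)$, their nominal logits are
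$$z_{a,o}(x)=\frac R{4\sqrt d}\big(a^\top(x+\mathbf 1)-r_o\big),\qquad r_o=\frac\ell2\Big(1+\frac om\Big).$$
The nominal slopes have norm at most $R/2$, so all slopes in $\Theta$ have norm at most $R$. The number of experts is $k=m^d$, and it satisfies $c\lambda^{-5d}N_{\rm sig}\le k\le R^d$.

Give the expert $i=(a,o)$ the parent $0$ and the direction $u_i=a/\|a\|$. Let $x_i$ be the point of the diagonal $\mathbb R\mathbf 1$ at which its nominal logit vanishes. The coordinates of $x_i+\mathbf 1$ lie in $[\ell/(4d),\ell]$, and the plate has radius at most $3b$. So $\Pi_i\subset\mathcal X$. We check the gates on this plate.

- Where $|t|\ge w/2$, the logit $z_{a,o}$ has the sign of $t$ and modulus at least $\lambda^2/(8\sqrt d)$. This gives (R.1).
- Distinct thresholds $r_o$ differ by at least $\ell/(2m)\ge\lambda^3w/2$. So the other gates with the same $a$ are constant up to $e^{-\lambda}$.
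- For $\tilde a\ne a$, (11) gives $|u_i^\top v|\ge1/(4dm)\ge\lambda w/b$, and Step 1 gives (R.2).

Finally, $a^\top(x+\mathbf 1)\ge\sum_l(x_l+1)$ on $\mathcal X$. All gates are therefore at most $e^{-\lambda}$ outside the corner $\{\sum_l(x_l+1)\le2\ell\}$, which has $\mu$-measure at most $C\ell^d$. The mean total weight and the mean number of weights above $e^{-\lambda}$ are both at most
$$Ck\ell^d+ke^{-\lambda}\le CK\lambda^{-5d}+R^de^{-\lambda}\le K.$$

**Step 3 – The softmax family: construction.** We may assume $K\le R^{(d+1)/2}$. Put
$$m=\Big\lceil\frac{K^{1/(d+1)}}{\lambda^5}\Big\rceil,\qquad J=\Big\lfloor\frac{\sqrt R}{\lambda^4m}\Big\rfloor,\qquad b=\frac1{\sqrt R},\qquad w=\frac b{\lambda^2m}.$$
Then $m^{d+1}\le K$ and $m\le2\sqrt R/\lambda^5$. In particular $J\ge1$, the values $w,b$ are admissible, and $\lambda w/b=1/(\lambda m)$.

Write $x=(x_1,y)$ with $y\in\mathbb R^{d-1}$. The $m^{d+1}$ groups are indexed by a *tilt* and an *offset*,
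$$a\in\tfrac1{4dm}[m]^{d-1},\qquad o\in\{0,\dots,m^2-1\}.$$
The experts of each group are indexed by a *column* and a *layer*,
$$\omega\in\lambda b\,\mathbb Z^{d-1}\cap\big[-\tfrac1{4d},\tfrac1{4d}\big]^{d-1},\qquad j\in[J].$$
When $d=1$ there is one tilt and one column. Define
$$r_{j,o}=\frac{j+o/m^2}{4J},\qquad\xi_{a,\omega}(x)=x_1+(a+\omega)^\top y-\frac{\|\omega\|^2}2,$$
$$\Lambda_{j,o}(r)=\frac R4(r-r_{1,o})+\frac R{4J}\sum_{l=1}^j(r-r_{l,o}).$$
The nominal logit of the expert $(\omega,j)$ in the group $(a,o)$ is $\Lambda_{j,o}(\xi_{a,\omega}(x))$. We regard the reference logit as layer $0$ of every column, and set $\Lambda_{0,o}=0$.

For $j\ge1$ the slope of $\Lambda_{j,o}$ lies in $[R/4,R/2]$, and $1\le\|\nabla\xi_{a,\omega}\|^2\le5/4$. Hence $\Theta\subset\mathcal S_{\rm soft}(K,R)$. The number of columns lies between $c(\lambda b)^{1-d}$ and $(\lambda b)^{1-d}$. It follows that
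$$c\lambda^{-6d-3}N_{\rm soft}\le k\le m^dR^{d/2}\le R^d.$$
By the choice of $\lambda$, both constructions have $k\ge R^{-\delta}N$.

**Step 4 – The softmax family: dominated logits.** The difference $\Lambda_{j,o}(r)-\Lambda_{j-1,o}(r)$ equals $r-r_{j,o}$ times a factor of at least $R/(4J)$. Also $Rw/J\ge\lambda^2$. With the conventions $r_{0,o}=-\infty$ and $r_{J+1,o}=\infty$, layer $j$ of column $\omega$ is therefore dominated unless
$$r_{j,o}-w/2<\xi_{a,\omega}(x)<r_{j+1,o}+w/2.\tag{12}$$
Any two of the thresholds $r_{j,o}$ with $j\in[J]$ differ by at least $1/(4Jm^2)\ge\lambda^6w/4$.

Columns are compared through
$$\xi_{a,\omega}(x)-\xi_{a,\omega'}(x)=\tfrac12\big(\|y-\omega'\|^2-\|y-\omega\|^2\big).\tag{13}$$
If this is at least $(\lambda b)^2/4$, then each expert of column $\omega'$ lies at least $\lambda^2/16$ below the same layer of column $\omega$, and so is dominated.

Suppose that a coordinate of $\omega'$ is not one of the two grid values nearest to the corresponding coordinate of $y$. Moving it one step towards $y$ gives a column $\omega$ for which (13) is at least $(\lambda b)^2/2$. So at most $2^{d-1}$ columns contain undominated experts. By (12), each contains at most two. At every input, at most $2^dK$ weights therefore exceed $e^{-\lambda}$.

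**Step 5 – The softmax family: plates.** Order the experts by layer. Let $i$ be the expert $(\omega,j)$ of the group $(a,o)$. Its parent is $(\omega,j-1)$ in the same group, or $0$ if $j=1$. Let $u_i$ be the normalized gradient of $\xi_{a,\omega}$, and let $x_i$ be the point with $y=\omega$ and $\xi_{a,\omega}=r_{j,o}$. This point lies in $[-3/4,3/4]^d$, so $\Pi_i\subset\mathcal X$.

On $\Pi_i$ we have $\|y-\omega\|\le3b\le\lambda b/4$. By (13), in every group, all experts outside column $\omega$ are dominated. Their gates are zero up to $e^{-\lambda}$. On the plate we also have
$$\xi_{a,\omega}-r_{j,o}=t\,\|\nabla\xi_{a,\omega}\|\in[-4w,4w].$$
There are three kinds of groups.

- *The group $(a,o)$.* By (12), only layers $j-1$ and $j$ can be undominated. Only layer $j$ is undominated where $t\ge w/2$, and only layer $j-1$ where $t\le-w/2$. This gives (R.1), and the other gates of the group are zero up to $e^{-\lambda}$.
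- *Groups $(a,\tilde o)$ with $\tilde o\ne o$.* Here $\xi_{a,\omega}$ stays more than $w/2$ away from all thresholds of the group. One fixed layer is the only undominated one, so all gates are constant up to $e^{-\lambda}$.
- *Groups with tilt $\tilde a\ne a$.* Delete the experts outside column $\omega$. The remaining nominal slopes are multiples of $(1,\tilde a+\omega)$. By (11) there is a vector $v$ orthogonal to them with $|u_i^\top v|\ge1/(5dm)\ge\lambda w/b$. Step 1 gives (R.2).

So $\Theta$ is resolved. ∎

### A.7 Proof of Theorem 4

Call $i$ *live* if $\mu(z_i\ge-1)\ge\varepsilon^2/(2k^2)$.

**Case 1: at least $k/2$ indices are live.** At almost every input, at most $K/\sigma(-2)\le9K$ logits are at least $-2$. Keep each live index independently with probability $1/(36K)$.

Given that $i$ is kept, consider the fraction of the set $\{z_i\ge-1\}$ on which some other kept logit is at least $-2$. Its expectation is at most $1/4$, so it is at most $1/2$ with probability at least $1/2$. For some outcome, the set $I$ of kept indices with this property has size at least $k/(144K)$.

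Take $t=L$. Each $i\in I$ has a set of measure at least $\varepsilon^2/(4k^2)$ on which $z_i\ge z_j+1$ for all other $j\in I$. On this set $g_i\ge1-ke^{-L}\ge7/8$. Given a unit vector $a$, choose $i$ with $|a_i|$ maximal. On the set belonging to $i$ we have $|\sum_ja_jg_j|\ge\frac34|a_i|\ge\frac34k^{-1/2}$. Hence $\varsigma\ge\frac38\varepsilon k^{-3/2}$.

**Case 2: the set $D$ of indices that are not live has size at least $k/2$.** Let $E$ be the event that $z_i<-1$ for all $i\in D$. Then $\mu(E^c)\le\varepsilon^2/(2k)$. Every unit vector $a\in\mathbb R^D$ therefore satisfies
$$\Big\|\sum_ia_i\sigma(z_i)\Big\|_{L^2(E,\mu)}\ge\varepsilon/\sqrt2.$$
On $E$ we have $|\sigma(z_i)-\sum_{t=1}^L(-1)^{t-1}e^{tz_i}|\le e^{-L}$. Define $A_t:\mathbb R^D\to L^2(E,\mu)$ by $A_ta=\sum_ia_ie^{tz_i}$. For every unit vector $a$,
$$\sum_{t=1}^L\|A_ta\|\ge\varepsilon/\sqrt2-\sqrt k\,e^{-L}>\varepsilon/2.$$

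Let $r_t$ be the number of singular values of $A_t$ that are at least $\varepsilon/(2L)$. If $\sum_tr_t<|D|$, a unit vector orthogonal to all the corresponding right singular vectors would violate the last inequality. So some $t$ has $r=r_t\ge k/(2L)$.

Project $A_t$ onto its first $r$ left singular vectors. This gives an $r\times|D|$ matrix $G$ whose $r$ singular values are at least $\varepsilon/(2L)$. Following the maximal volume principle [21], choose a set $I$ of $r$ columns that maximizes $|\det G_I|$. By Cramer's rule, $G=G_IZ$ for a matrix $Z$ with entries in $[-1,1]$, so that $\|Z\|\le k$. The least singular value of $G_I$ is thus at least $\varepsilon/(2Lk)$.

On $E$, the softmax denominator $\sum_{j\in I}e^{tz_j}$ is at most $k$. Hence $\varsigma\ge\varepsilon/(2Lk^2)$. In both cases the stated bounds follow. ∎
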